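# Edge effects and optimal rates in double-smoothing bandwidth selection for nonparametric regression

Claude

*Autonomous unpublished manuscript*

This paper studies double-smoothing (DS) selection of the bandwidth that minimizes the trimmed mean averaged squared error of a kernel regression estimator of order $r$, with equally spaced design. The expansion of Heiler and Feng (1998) is shown to lack a term caused by the edges of the trimming interval. It is corrected for smooth kernels and for all pilot orders recommended there. For second order kernels their root $n$ selector has a stochastic error of order $n^{-1/3}$, unless the second derivative of the curve vanishes at both edges. We then allow a weight that vanishes to order $a\ge0$ at the edges, and construct a DS selector with two pilot bandwidths. For every Hölder smoothness $\beta>r+1/4$ it attains a rate which, under normal errors, no selector can improve. This rate is $n^{-1/2}$ if and only if $a>r-1/2$ and $\beta\ge2r+1/4$. For sub-Gaussian errors, a data-driven version adapts to $\beta$ in a bounded range up to a logarithmic factor. That factor is unavoidable whenever the optimal exponent is below $1/2$.

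*Keywords:* Bandwidth choice; double-smoothing; edge effect; minimax rate; adaptation

## 1. INTRODUCTION AND MOTIVATION

A kernel regression estimate depends strongly on its bandwidth, and selectors are commonly compared by the rate at which their relative error tends to zero. We consider a global bandwidth in univariate fixed design regression.

For density estimation the possible rates are well understood. Hall and Marron [8] gave lower bounds for bandwidth selection, and Fan and Marron [5] found the best constant in the root $n$ case. These results are tied to the estimation of integrated squared derivatives (Bickel and Ritov [2]). Adaptation to unknown smoothness in that problem was studied by Efromovich and Low [4] and Giné and Nickl [6].

In regression, double smoothing goes back to Müller [14] and was analysed by Härdle, Hall and Marron [9]. Heiler and Feng [10] extended the analysis to pilot bandwidths that depend on the main bandwidth, following Jones, Marron and Park [12]. They concluded that the rate $n^{-1/2}$ can be reached with nonnegative kernels. Further variants are due to Neumann [15] and Beran, Feng and Heiler [1].

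The error criterion in [10] is summed over an interior interval $(c,d)$ in order to avoid boundary effects. The optimal bandwidth then depends on $\int_c^d(m^{(r)})^2$, where $m$ is the regression function. The linearization of this integral contains derivatives of the estimation error at the points $c$ and $d$. Goldstein and Messer [7] showed, for sufficiently smooth curves, that such point evaluations govern the rate for a functional. Theirs is the closest earlier work on the mechanism considered here. Huang and Fan [11] obtained root $n$ estimators of weighted integrals of squared derivatives under regularity conditions. To our knowledge, neither the effect of the edges on DS nor the best rate for the exact optimal bandwidth, jointly in the smoothness and the weight, has been determined.

Section 2 supplies the term missing from the main theorem of [10]. Section 3 introduces a selector with two pilots and gives matching upper and lower bounds for every $\beta>r+1/4$ and $a\ge0$. Section 4 makes the pilots data-driven. Section 5 contains the proofs, and section 6 some concluding remarks.

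## 2. THE DS PROCEDURE AND ITS EDGE TERM

Let
$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=(i-0.5)/n,\qquad 1\le i\le n,$$
with i.i.d. errors of mean zero and variance $\sigma^2>0$. Write $\varphi_h=h^{-1}\varphi(\cdot/h)$ and $R(\varphi)=\int\varphi^2$. The estimator is $\hat m_h(x)=n^{-1}\sum_jK_h(x-x_j)Y_j$, where $K$ is a kernel of order $r\ge2$. For $0<c<d<1$ and $a\ge0$ put
$$w(x)=\{(x-c)(d-x)\}^a\,1_{(c,d)}(x),\qquad M(h)=n^{-1}\sum_iw(x_i)E[\hat m_h(x_i)-m(x_i)]^2 .$$
The criterion of [10] is the case $a=0$. Throughout,
$$f=m^{(r)},\quad \theta=\int wf^2,\quad W=\int w,\quad \kappa_r=\frac{(-1)^r}{r!}\int u^rK(u)\,du,$$
$$h_*=n^{-1/(2r+1)},\qquad c_0=\Big(\frac{\sigma^2R(K)W}{2r\kappa_r^2\theta}\Big)^{1/(2r+1)} .$$

Fix an arbitrarily large $H>2$. All criteria are minimized over $h_*/H\le h\le Hh_*$, and the smallest minimizer is taken if there are several. The minimizer of $M$ is $h_0$. We call $m$ *admissible* if $2/H<c_0<H/2$.

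The DS criterion of [10], for $a=0$, uses a pilot kernel $L$ and a pilot bandwidth $g$. Let $\sum_i^*$ denote summation over $c<x_i<d$, and let
$$A_j(x)=n^{-1}\sum_kK_h(x-x_k)L_g(x_k-x_j)-L_g(x-x_j).$$
For $\Delta\in\{0,1\}$, the selector $\hat h$ minimizes
$$\hat M(h)=\frac{\hat\sigma^2}{n^3}\sum_i^*\sum_jK_h(x_i-x_j)^2+\frac1n\sum_i^*\Big\{\frac1n\sum_jA_j(x_i)Y_j\Big\}^2-(1-\Delta)\frac{\hat\sigma^2}{n^3}\sum_i^*\sum_jA_j(x_i)^2 .$$

Assumptions A1 and A2 are in force throughout the paper. A3 and A4 are used only in theorem 1.

- *A1* $K$ vanishes outside $[-1,1]$ and is continuously differentiable. $K'$ is absolutely continuous and $K''$ has bounded variation. The quartic kernel is an example.
- *A2* $E\varepsilon_1^4<\infty$, and $\hat\sigma^2=\sum_{i<n}(Y_{i+1}-Y_i)^2/(2n-2)$ is the estimator of Rice [17].
- *A3* $L$ is an infinitely differentiable, compactly supported kernel of order $s\ge2$. The curve $m$ is admissible and has $r+\max(r,s)$ continuous derivatives on $[0,1]$.
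- *A4* $g=Cn^\nu h^\delta$ with $C>0$, and $g_0=Cn^\nu h_0^\delta$ satisfies $g_0\to0$ and $ng_0^{2r+2}\to\infty$.

**THEOREM 1** *Let $a=0$ and $f(c)^2+f(d)^2>0$. Under A1–A4,*
$$(\hat h-h_0)/h_0=B_n+\big(\gamma_0\,n^{-1}g_0^{-(2r-1)}\big)^{1/2}Z_n, \tag{1}$$
*where $Z_n$ is asymptotically $N(0,1)$ and $B_n$ is nonrandom, with*
$$B_n=\{\gamma_4+o(1)\}g_0^s+\Delta\{\gamma_6+o(1)\}n^{-1}g_0^{-(2r+1)} .$$
*With $c_*=2r(2r+1)\theta$, $\lambda_s=(-1)^s\int u^sL(u)du/s!$ and $\Psi(u)=r(2-\delta)L^{(r-1)}(u)-\delta uL^{(r)}(u)$, the constants are*
$$\gamma_0=4c_*^{-2}\sigma^2\{f(c)^2+f(d)^2\}R(\Psi)>0,$$
$$\gamma_4=-2c_*^{-1}(2r+s\delta)\lambda_s\int_c^dff^{(s)},\qquad \gamma_6=-c_*^{-1}(d-c)\{2r-(2r+1)\delta\}\sigma^2R(L^{(r)}).$$

The variance in theorem 1 of [10] has order $n^{-2}g_0^{-(4r+1)}+n^{-1}$. Under A4 both terms are negligible against the edge term in (1), so that theorem does not hold as stated. Proofs that reverse the conclusion must therefore assume something at $c$ and $d$.

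The four pilot choices in [10] have orders $n^{-2/(4r+2s+1)}$, $n^{-1/(2r+s+1)}$, $n^{-2/(4r+4s+1)}$ and $n^{-1/(2r+2s+1)}$. All of them satisfy A4. Table I shows the consequences for $r=s=2$.

TABLE I Stated rates and actual stochastic errors for $r=s=2$

| Case in [10] | Order of $g_0$ | Rate stated in [10] | Stochastic term in (1) |
|---|---|---|---|
| 1 | $n^{-2/13}$ | $n^{-4/13}$ | $n^{-7/26}$ |
| 2 | $n^{-1/7}$ | $n^{-5/14}$ or $n^{-2/7}$ | $n^{-2/7}$ |
| 3 | $n^{-2/17}$ | $n^{-8/17}$ | $n^{-11/34}$ |
| 4 | $n^{-1/9}$ | $n^{-1/2}$ | $n^{-1/3}$ |

## 3. TWO PILOTS AND THE BEST POSSIBLE RATE

From now on $a\ge0$ is arbitrary. If $k$ is the largest integer strictly below $\beta$, put
$$\|m\|_{C^\beta}=\max_{j\le k}\|m^{(j)}\|_\infty+\sup_{x\ne y}\frac{|m^{(k)}(x)-m^{(k)}(y)|}{|x-y|^{\beta-k}}$$
on $[0,1]$. For a fixed $\Lambda$, let $\Sigma(\beta)$ be the set of admissible $m$ with $\|m\|_{C^\beta}\le\Lambda$.

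Fix $\bar\beta>r+1/4$ and an integer $N>\max(\bar\beta,a+1)$. Let $L^0$ be an even, infinitely differentiable, compactly supported function with integral one and vanishing moments of orders $1,\dots,N$. The pilot kernel is now $L=2L^0-L^0*L^0$. The use of such twicing kernels to reduce the bias of functionals is known; see Newey, Hsieh and Robins [16].

Take a smooth $\chi$ with $0\le\chi\le1$, $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Given pilot bandwidths $g\le b$, split the weight into an interior part and an edge part:
$$w_1(x)=w(x)\chi\Big(\frac{x-c}b\Big)\chi\Big(\frac{d-x}b\Big),\qquad w_2=w-w_1 .$$
With $D_g=K_h*L_g-L_g$, the squared bias at $x$ is estimated by
$$U_g(x)=\Big\{n^{-1}\sum_jD_g(x-x_j)Y_j\Big\}^2-\hat\sigma^2n^{-2}\sum_jD_g(x-x_j)^2 .$$
The new selector $\hat h_{g,b}$ minimizes
$$\hat M_{g,b}(h)=\frac{\hat\sigma^2R(K)W}{nh}+\int w_1U_g+\int w_2U_b. \tag{2}$$

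The interior and the edges call for pilots of different orders. For $\ell\in\{1,\log n\}$ let
$$g=(\sqrt\ell/n)^{2/(4\beta+1)},\qquad b=(\ell/n)^{1/(2\beta+1)}, \tag{3}$$
and denote the resulting selector by $\hat h(\beta,\ell)$. With these $g$ and $b$, define
$$\psi_n(\beta,\ell)=g^{2(\beta-r)}+(\ell/n)^{1/2}V(b),\qquad V(b)=\Big(\int_b^1u^{2a-2r}du\Big)^{1/2}.$$
Then $\psi_n(\beta,1)\asymp n^{-e(\beta)}$, where
$$e(\beta)=\min\Big\{\frac{4(\beta-r)}{4\beta+1},\ \frac{\beta-r+1+a}{2\beta+1},\ \frac12\Big\}.$$
The only exception is $a=r-1/2$ with $\beta\ge2r+1/4$, where $\psi_n(\beta,1)\asymp(\log n/n)^{1/2}$.

For any selector $\tilde h$ let $\mathcal R(\tilde h,m)=\{E_m(\tilde h/h_0-1)^2\}^{1/2}$. A *reference curve* is an admissible $m_0\in C^\infty[0,1]$ with $m_0^{(r)}(c)\ne0$. Let $\mathcal U(\beta,\eta)$ be the set of admissible $m$ with $\|m-m_0\|_{C^\beta}\le\eta$. If $\Lambda$ is large enough, $\Sigma(\beta)$ contains such a neighbourhood. The symbol $\lesssim$ denotes inequality up to a constant for all large $n$.

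**THEOREM 2** *Let $a\ge0$ and $r+1/4<\beta\le\bar\beta$.*

*(i) $\sup_{m\in\Sigma(\beta)}\mathcal R(\hat h(\beta,1),m)\lesssim\psi_n(\beta,1)$.*

*(ii) Let the errors be normal. For each reference curve and each $\eta>0$ there is $\epsilon>0$ such that, for all large $n$,*
$$\inf_{\tilde h}\sup_{m\in\mathcal U(\beta,\eta)}P_m\{|\tilde h/h_0-1|\ge\epsilon\psi_n(\beta,1)\}\ge1/4 .$$

*(iii) Let the errors be normal and $a\le r-1/2$. For any selector, the admissible curves at which $\tilde h/h_0-1=O_p(n^{-1/2})$ form a meagre subset of $C^\infty[0,1]$.*

The lower bounds hold even if $\sigma^2$ is known. Three cases arise.

*Case 1* $a<r-1/2$. This includes the criterion of [10]. The rate $n^{-1/2}$ is impossible for every $\beta$, and by (iii) every selector misses it at a generic infinitely differentiable curve. For $r=2$ and $a=0$,
$$e(\beta)=\begin{cases}4(\beta-2)/(4\beta+1),&9/4<\beta\le(9+\sqrt{193})/8\approx2.86,\\ (\beta-1)/(2\beta+1),&\text{for larger }\beta.\end{cases}$$
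Thus $n^{-1/3}$ is the best rate with four derivatives. For $\beta>4$ the new selector is faster than every entry in the last column of Table I.

*Case 2* $a=r-1/2$. For $\beta\ge2r+1/4$ the edges cost exactly a factor $(\log n)^{1/2}$.

*Case 3* $a>r-1/2$. The rate is that of Bickel and Ritov [2], and it equals $n^{-1/2}$ exactly when $\beta\ge2r+1/4$.

## 4. THE DATA-DRIVEN PROCEDURE

The pilots in (3) depend on $\beta$. We remove this dependence by the comparison method of Lepskii [13], applied directly to the selected bandwidths. Let $\Omega\ge1$ be a threshold.

1. Put $k_n=\lceil\log n\rceil$ and $\beta_k=r+\frac14+(\bar\beta-r-\frac14)k/k_n$ for $0\le k\le k_n$.
2. Compute $\hat h_k=\hat h(\beta_k,\log n)$ and $\psi_k=\psi_n(\beta_k,\log n)$.
3. Let $\hat k$ be the largest $k$ such that $|\hat h_k-\hat h_j|\le\Omega h_*\psi_j$ for all $j\le k$.
4. Set $\hat h_{\rm AD}=\hat h_{\hat k}$.

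**THEOREM 3** *Let the errors be sub-Gaussian. There is a constant $\Omega_0$, not depending on $n$ or $\beta$, such that (i) and (ii) hold for $\Omega\ge\Omega_0$, with implied constants free of $\Omega$.*

*(i) For every $\beta\in(r+1/4,\bar\beta]$,*
$$\sup_{m\in\Sigma(\beta)}\mathcal R(\hat h_{\rm AD},m)\lesssim\Omega\,\psi_n(\beta,\log n).$$

*(ii) Let $a\ge r-1/2$ and $\bar\beta=2r+1/4$. For every $\beta>\bar\beta$, the supremum in (i) is $\lesssim\psi_n(\beta,1)$. If $a>r-1/2$, then for each $m\in\Sigma(\beta)$,*
$$(\hat h_{\rm AD}-h_0)/h_0=\gamma_1(\hat\sigma^2-\sigma^2)+(\gamma_3n^{-1})^{1/2}Z_n, \tag{4}$$
*where $Z_n$ is asymptotically $N(0,1)$ and*
$$\gamma_1=\frac1{(2r+1)\sigma^2},\qquad\gamma_3=\frac{4\sigma^2}{(2r+1)^2\theta^2}\int_c^d\{(wf)^{(r)}\}^2 .$$

*(iii) Let the errors be normal, $\beta>r+1/4$ and $e(\beta)<1/2$. Suppose a selector satisfies $\mathcal R(\tilde h,m_0)=O(n^{-e'})$ at a reference curve, for some $e'>e(\beta)$. Then for each $\eta>0$,*
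$$\sup_{m\in\mathcal U(\beta,\eta)}\mathcal R(\tilde h,m)\gtrsim\psi_n(\beta,\log n).$$

The exponent $e(\beta)$ is strictly increasing while it is below $1/2$. Hence (iii) shows that the logarithmic factor in (i) must be paid by any selector that is also nearly optimal at a larger smoothness.

Expansion (4) keeps only the two root $n$ terms of the expansion in [10]. It has no bias term and needs no estimated pilot constant.

*Remark* The constant $\Omega_0$ depends on $\Lambda$, the error law and the fixed ingredients of the procedure. One may instead let $\Omega=\Omega_n\to\infty$ arbitrarily slowly. This costs a factor $\Omega_n$ in (i) and nothing in (ii).

## 5. PROOFS

Write $h=th_*$ with $t\in T=[1/H,H]$, and define $t_0,\hat t,\tilde t$ correspondingly. Relative errors in $h$ and absolute errors in $t$ are comparable. All convolutions involving $m$ are evaluated in a fixed neighbourhood of $[c,d]$ inside $(0,1)$.

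### 5.1 Preliminaries

Let TV denote total variation. For $\varphi$ with compact support in $(0,1)$, the midpoint rule gives
$$\Big|n^{-1}\sum_j\varphi(x_j)-\int\varphi\Big|\le\min\{n^{-1}\mathrm{TV}(\varphi),\ n^{-2}\mathrm{TV}(\varphi')\}, \tag{5}$$
where the second bound requires $\varphi$ to be absolutely continuous.

For a vector $l$ and a matrix $\mathbf Q$,
$$\|l^T\varepsilon\|_{L^p}\lesssim\sqrt p\,|l|,\qquad\|\varepsilon^T\mathbf Q\varepsilon-\sigma^2\mathrm{tr}\,\mathbf Q\|_{L^p}\lesssim\sqrt p\,\|\mathbf Q\|_F+p\|\mathbf Q\|_{\rm op}. \tag{6}$$
For $p=2$ this follows from A2 by computing variances. For sub-Gaussian errors it holds for all $p\ge2$, the second bound being the moment form of the Hanson–Wright inequality [18]. Applied to $\hat\sigma^2$, (6) gives $\|\hat\sigma^2-\sigma^2\|_{L^p}\lesssim(p/n)^{1/2}$ for these $p\le n$, whenever $m'$ is bounded.

If $ng\ge1$ and the entries of $\mathbf Q$ are $O(\lambda)$ and vanish unless $|x_j-x_k|\lesssim g$, then
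$$\|\mathbf Q\|_F\lesssim\lambda ng^{1/2},\qquad\|\mathbf Q\|_{\rm op}\lesssim\lambda ng,\qquad|\mathrm{tr}\,\mathbf Q|\lesssim\lambda n. \tag{7}$$

For $v\ge0$ put
$$\Phi(v)=\frac{(-1)^r}{(r-1)!}\int_v^\infty K(u)(u-v)^{r-1}du,$$
and for $v<0$ use the same formula with upper limit $-\infty$. Taylor's formula gives
$$K_h*\varphi-\varphi=h^r\,\Phi_h*\varphi^{(r)}. \tag{8}$$
The function $\Phi$ is Lipschitz, vanishes outside $[-1,1]$ and has integral $\kappa_r$. It has a bounded continuous second derivative on each open half-line.

For a function $\Gamma$ on $[-H,H]^2$ let $|\Gamma|_1=\iint|\Gamma|$ and
$$F(t;\sigma^2,\Gamma)=\sigma^2R(K)Wt^{-1}+t^{2r-2}\iint\Phi(u/t)\Phi(v/t)\Gamma(u,v)\,du\,dv .$$
This expression is linear in $(\sigma^2,\Gamma)$, and differentiation under the integral sign shows that
$$\|F(\cdot;\sigma^2,\Gamma)\|_{C^2(T)}\lesssim|\sigma^2|+|\Gamma|_1. \tag{9}$$
Put $\Gamma_m(u,v)=\int w(x)f(x-h_*u)f(x-h_*v)\,dx$ and $F_m=F(\cdot;\sigma^2,\Gamma_m)$. For the constant function $\Gamma\equiv\theta$ one obtains
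$$F_0(t)=\sigma^2R(K)W/t+\kappa_r^2\theta t^{2r}.$$
Its minimizer is $c_0$, and $c_0F_0''(c_0)=c_*\kappa_r^2c_0^{2r-1}$.

**LEMMA 1** *The following hold uniformly over admissible $m$ with bounded $\|m\|_{C^{r+1/4}}$.*

*(a) $\|F_m-F_0\|_{C^2(T)}\to0$. Hence $F_m''\asymp1$, and the minimizer $t_m$ of $F_m$ tends to $c_0$.*

*(b) A minimizer $\tilde t$ of any $\tilde F\in C^1(T)$ satisfies $|\tilde t-t_m|\lesssim\sup_T|\tilde F'-F_m'|$. The same holds with $F_m$ replaced by any sequence that converges to $F_0$ in $C^2(T)$.*

*(c) $|t_0-t_m|\lesssim n^{-4/5}$.*

*Proof* Part (a) follows from $|\Gamma_m-\theta|\lesssim h_*^{1/4}$ and (9).

For (b), minimality gives $\tilde F'(\tilde t)(\tilde t-t_m)\le0$. Since $F_m'(t_m)=0$,
$$(\tilde t-t_m)^2\lesssim F_m'(\tilde t)(\tilde t-t_m)\le(F_m'-\tilde F')(\tilde t)(\tilde t-t_m).$$

For (c), apply the second bound in (5) with the kernels $K$ and $(uK)'$. As $n^{-2}h_*^{-r-2}\le n^{-1}$, (8) gives
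$$h_*^{-r}\{E\hat m_h(x)-m(x)\}=t^r\Phi_h*f(x)+O(n^{-1}),$$
and this may be differentiated once in $t$. The main term and its $t$-derivative are bounded, with variation $O(h_*^{-1})$ in $x$. Replacing the weighted sum over $i$ by an integral therefore costs $O((nh_*)^{-1})$.

By the first bound in (5), $h_*^{-2r}\operatorname{var}\hat m_h(x)=\sigma^2R(K)/t+O((nh_*)^{-1})$, again with one $t$-derivative. So the $t$-derivative of $h_*^{-2r}M(th_*)$ is $F_m'(t)+O((nh_*)^{-1})$. Since $(nh_*)^{-1}\le n^{-4/5}$, (b) applies. ∎

### 5.2 Proof of theorem 1

Write $g=g_*t^\delta$, so that $g_*\asymp g_0$ and $h_*/g_*\to0$. Let $\tau_n=n^{-1/2}g_0^{1/2-r}$. By A4, $\tau_n\to0$, and each of $n^{-1/2}$, $n^{-1}g_*^{-r}$ and $n^{-1}g_*^{-2r-1/2}$ is $o(\tau_n)$.

*Step 1: decomposition.* Put $P_t=t^r\Phi_h*L_g$. Then $P_t(x)=g_*^{-1}p_t(x/g_*)$, where
$$p_t(u)=t^{r-\delta}\int\Phi(v)L\{t^{-\delta}(u-tvh_*/g_*)\}\,dv\ \longrightarrow\ \kappa_rt^{r-\delta}L(t^{-\delta}u). \tag{10}$$
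The convergence is uniform, together with all derivatives in $(t,u)$, and the supports lie in a fixed interval. By (5) and (8),
$$h_*^{-r}A_j(x)=P_t^{(r)}(x-x_j)+O(n^{-1}g_*^{-1}),$$
with one $t$-derivative. Both sides vanish unless $|x-x_j|\lesssim g_*$.

Substitute $P_t^{(r)}$ for $h_*^{-r}A_j$ in $h_*^{-2r}\hat M$. The entries of the quadratic form in $Y$, and their $t$-derivatives, change by $O(n^{-3}g_*^{-r-1})$. By (7) and $\sum Y_j^2=O_p(n)$, the derivative of the criterion changes by $O_p(n^{-1}g_*^{-r})$, uniformly in $t$.

Define $\mu_t=P_t*f$ and
$$\xi_t(x)=n^{-1}\sum_jP_t^{(r)}(x-x_j)\varepsilon_j,\qquad D(t)=n^{-3}\sum_i^*\sum_jP_t^{(r)}(x_i-x_j)^2 .$$
By (5), $n^{-1}\sum_jP_t^{(r)}(x-x_j)m(x_j)=\mu_t(x)+O(n^{-1})$, with one $t$-derivative. The product of this remainder with $\xi_t$ again contributes $O_p(n^{-1}g_*^{-r})$. By (10), in $C^2(T)$,
$$D(t)=n^{-1}g_*^{-2r-1}\{(d-c)\kappa_r^2R(L^{(r)})t^{2r-(2r+1)\delta}+o(1)\}. \tag{11}$$
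Using also $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$, we obtain, uniformly on $T$,
$$\frac d{dt}h_*^{-2r}\hat M(th_*)=G'(t)+X'(t)+U'(t)+o_p(\tau_n), \tag{12}$$
where
$$G=\sigma^2R(K)W/t+\int_c^d\mu_t^2+\Delta\sigma^2D,$$
$$X=\frac2n\sum_i^*\mu_t(x_i)\xi_t(x_i),\qquad U=\frac1n\sum_i^*\xi_t(x_i)^2-\sigma^2D .$$

*Step 2: the nonrandom part.* By (10) and (11), $G\to F_0$ in $C^2(T)$. Let $\bar t$ be the minimizer of $G$. Taylor's formula gives $L_g*f=f+\lambda_sg^sf^{(s)}+o(g^s)$. This may be differentiated once in $t$, as one sees by expanding with the kernel $(uL)'$. Hence, in $C^1(T)$,
$$G-F_m=2\kappa_r^2\lambda_sg_*^st^{2r+s\delta}\int_c^dff^{(s)}+\Delta\sigma^2D+o(g_*^s).$$
Insert this and (11) into $G'(\bar t)=0=F_m'(t_m)$. The mean value theorem shows that $B_n=(\bar t-t_m)/t_m$ has the stated expansion.

*Step 3: the random part.* The derivatives $U'$ and $U''$ are centred quadratic forms with entries $O(n^{-2}g_*^{-2r-1})$. By (6) and (7), their standard deviations are $o(\tau_n)$ uniformly in $t$. Thus
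$$\sup_T|U'|\lesssim\int_T(|U'|+|U''|)=o_p(\tau_n).$$

Next, $X(t)=2n^{-1}\sum_jl_j(t)\varepsilon_j$, where by (5)
$$l_j(t)=\int_c^d\mu_t(x)P_t^{(r)}(x-x_j)\,dx+O(n^{-1}g_*^{-r-1}).$$
The function $\mu_t$ has $r$ bounded derivatives in $x$. Integrating by parts $r$ times gives
$$l_j(t)=\mu_t(d)P_t^{(r-1)}(d-x_j)-\mu_t(c)P_t^{(r-1)}(c-x_j)+\text{remainder}.$$
The remainder is $O(g_*^{1-r})$ for $x_j$ within $O(g_*)$ of $c$ or $d$, and $O(1)$ elsewhere. Its root mean square over $j$ is therefore $o(g_*^{1/2-r})$. The same statements hold for the first two $t$-derivatives.

By (10), up to a further error with root mean square $o(g_*^{1/2-r})$,
$$l_j'(t)=\kappa_r^2t^{2r-1}g^{-r}\Big\{f(d)\Psi\Big(\frac{d-x_j}g\Big)-f(c)\Psi\Big(\frac{c-x_j}g\Big)\Big\}.$$
Here $\Psi\not\equiv0$. This is clear for $\delta=0$. For $\delta\ne0$, $\Psi\equiv0$ would make $L^{(r-1)}$ a multiple of a power of $|u|$ on each half-line, and compact support would then force $L=0$.

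The two edge terms have disjoint supports, and $ng_*\to\infty$. By Lindeberg's theorem, $X'(c_0)/\tau_n$ is asymptotically normal with mean zero and variance
$$4\sigma^2\kappa_r^4c_0^{4r-2}\{f(c)^2+f(d)^2\}R(\Psi).$$
Also $EX''(t)^2\lesssim\tau_n^2$. By the Cauchy–Schwarz inequality, $|X'(t)-X'(c_0)|\le|t-c_0|^{1/2}O_p(\tau_n)$ uniformly in $t$.

Lemma 1(b) and (12) now give $\hat t-\bar t=O_p(\tau_n)$. So $\hat t\to c_0$ in probability, and $\hat t$ is an interior point with probability tending to one. The first order condition yields
$$\hat t-\bar t=-X'(c_0)/F_0''(c_0)+o_p(\tau_n).$$
Together with step 2 and lemma 1(c), this proves (1). ∎

### 5.3 Upper bounds

Put $\alpha=\beta-r$, and let $\hat t_{g,b}=\hat h_{g,b}/h_*$.

**LEMMA 2** *Let $m$ be admissible with $\|m\|_{C^\beta}\le2\Lambda$, where $r+1/4\le\beta\le\bar\beta+1$. Let $h_*\le g\le b$ with $b$ sufficiently small. Let $p=2$, or let $2\le p\le1/b$ and the errors be sub-Gaussian. Then, uniformly in $m,\beta,g,b$ and $p$,*
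$$\|\hat t_{g,b}-t_0\|_{L^p}\lesssim g^{2\alpha}+\sqrt p\,n^{-1}g^{-2r-1/2}+b^{\alpha+a+1}+(p/n)^{1/2}V(b).$$

*Proof* Let $\hat f_g(x)=n^{-1}\sum_j(L_g)^{(r)}(x-x_j)Y_j$. Write $y=h_*u$, $z=h_*v$ and $\varphi^y=\varphi(\cdot-y)$. By (8),
$$h_*^{-2r}\hat M_{g,b}(th_*)=F(t;\hat\sigma^2,\hat\Gamma),$$
where $\hat\Gamma(u,v)$ is
$$\int w_1\hat f_g^y\hat f_g^z+\int w_2\hat f_b^y\hat f_b^z$$
minus $\hat\sigma^2$ times the trace of this quadratic form in $Y$. By lemma 1 and (9),
$$|\hat t_{g,b}-t_0|\lesssim|\hat\sigma^2-\sigma^2|+|\hat\Gamma-\Gamma_m|_1+n^{-4/5}.$$
Since $V(b)\gtrsim1$, Minkowski's inequality reduces the claim to the same bound for $\|\hat\Gamma(u,v)-\Gamma_m(u,v)\|_{L^p}$, uniformly in $(u,v)$.

Put $\rho(x)=\max\{b,\min(|x-c|,|x-d|)\}$. Then $|w_1^{(k)}|\lesssim\rho^{a-k}$, and $\rho$ changes by at most a constant factor over distances $O(g)$. The function $w_2$ is $O(b^a)$ and is supported within $2b$ of the edges.

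Let $f_g=L_g*f$. By (5), $E\hat f_g=f_g+O(n^{-1})$. Subtracting a Taylor polynomial of $f$ gives
$$|f_g-f|\lesssim g^\alpha,\qquad|f_g^{(k)}|\lesssim1+g^{\alpha-k}\quad(0\le k\le r). \tag{13}$$
The same holds with $b$ in place of $g$. We split $\hat\Gamma-\Gamma_m$ into its nonrandom, linear and quadratic parts in $\varepsilon$.

*Nonrandom part.* By (13), the edge piece contributes $O(b^{\alpha+a+1}+n^{-1})$. For the interior piece let $S\varphi=\varphi-L^0_g*\varphi$. Then $f-f_g=S^2f$, the operator $S$ is self-adjoint, and $|Sf|\lesssim g^\alpha$. Hence
$$\int w_1(f^yf^z-f_g^yf_g^z)=\int S(w_1f^y)\,Sf^z+\int S(w_1f^z)\,Sf^y+O(g^{2\alpha}).$$
Let $\Pi$ be the Taylor polynomial of $f^y$ at $x$ whose degree is the largest integer below $\alpha$. Then $|S\{w_1(f^y-\Pi)\}(x)|\lesssim g^\alpha$. The vanishing moments of $L^0$ give $|S(w_1\Pi)(x)|\lesssim g^N\rho(x)^{a-N}$. Since $N>a+1$,
$$\int|S(w_1f^y)|\lesssim g^\alpha+g^Nb^{a+1-N}\le g^\alpha+b^{a+1}.$$
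The whole nonrandom part is therefore $O(g^{2\alpha}+b^{\alpha+a+1}+n^{-1})$.

*Linear part.* The interior piece contributes $n^{-1}\sum_jl_j\varepsilon_j$, plus the same expression with $y$ and $z$ interchanged. Integration by parts gives
$$l_j=(-1)^r\int(w_1f_g^y)^{(r)}(x)\,L_g(x-z-x_j)\,dx+O(n^{-1}g^{-r}). \tag{14}$$
By Leibniz's rule, (13) and $g\le\rho$,
$$|l_j|\lesssim\rho(x_j)^{a-r}+g^{\alpha-r}+n^{-1}g^{-r}. \tag{15}$$
The root mean square of the $l_j$ is thus $O(V(b)+g^{\alpha-r})$.

The corresponding coefficients of the edge piece are $O(b^{a-r})$, and only $O(nb)$ of them are nonzero. Their root mean square is $O(b^{a-r+1/2})=O(V(b))$.

By (6), the linear part has $L^p$ norm $O\{(p/n)^{1/2}(V(b)+g^{\alpha-r})\}$. Since $pg\le1$,
$$(p/n)^{1/2}g^{\alpha-r}\le g^{2\alpha}+pn^{-1}g^{-2r}\le g^{2\alpha}+\sqrt p\,n^{-1}g^{-2r-1/2}.$$

*Quadratic part.* The interior piece has a banded matrix with entries $O(n^{-2}g^{-2r-1})$. By (6) and (7), its centred form has $L^p$ norm $O(\sqrt p\,n^{-1}g^{-2r-1/2})$. Its trace is $O(n^{-1}g^{-2r-1})=O(1)$, so centring with $\hat\sigma^2$ instead of $\sigma^2$ costs $O((p/n)^{1/2})$. The edge piece obeys the same bounds with $b\ge g$ in place of $g$. ∎

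For the pilots (3) we have $h_*\le g\le b$ and
$$\sqrt\ell\,n^{-1}g^{-2r-1/2}=g^{2\alpha},\qquad b^{\alpha+a+1}=(\ell/n)^{1/2}b^{a-r+1/2}\lesssim(\ell/n)^{1/2}V(b). \tag{16}$$
Lemma 2 with $p=2$ and $\ell=1$ now proves **theorem 2(i)**.

*Proof of theorem 3(i)* Let $k_*$ be the largest $k$ with $\beta_k\le\min(\beta,\bar\beta)$. For $k\le k_*$ we have $\|m\|_{C^{\beta_k}}\le2\Lambda$. Lemma 2 with $p=3\log n$ and (16) give $\|\hat t_k-t_0\|_{L^p}\le C_1\psi_k$, where $C_1$ does not depend on $k$ or $\beta$.

Take $\Omega_0=6C_1$. By Markov's inequality, outside an event of probability at most $(k_n+1)n^{-3}$,
$$|\hat t_k-t_0|\le\Omega\psi_k/2\qquad\text{for all }k\le k_* .$$
The $\psi_k$ decrease in $k$. These inequalities therefore imply $\hat k\ge k_*$, and then $|\hat t_{\hat k}-t_0|\le3\Omega\psi_{k_*}/2$. On the exceptional event the error is at most $H$. Finally $\beta-\beta_{k_*}=O(1/\log n)$, so $\psi_{k_*}\asymp\psi_n(\beta,\log n)$. ∎

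*Proof of theorem 3(ii)* We may assume $\beta\le\bar\beta+1$. Now $k_*=k_n$, so $\hat k=k_n$ outside the exceptional event above. The pilots of $\hat h_{k_n}$ are
$$g=(\sqrt{\log n}/n)^{1/(4r+1)},\qquad b=(\log n/n)^{1/(2\bar\beta+1)}.$$
Since $\beta>\bar\beta$ and $a\ge r-1/2$, each of $g^{2\alpha}$, $n^{-1}g^{-2r-1/2}$ and $b^{\alpha+a+1}$ is $o(n^{-1/2})$. Lemma 2 with $p=2$ bounds the risk by a multiple of $n^{-1/2}V(b)\asymp\psi_n(\beta,1)$.

Now let $a>r-1/2$. Then $b^{a-r+1/2}\to0$ and $n^{-1}g^{-2r-1}\to0$. So every part of $\hat\Gamma-\Gamma_m$ in the proof of lemma 2, except the linear part of the interior piece, is $o(n^{-1/2})$ in $L^2$.

Let $q=(-1)^r(wf)^{(r)}$ on $(c,d)$. Put $q_j=q(x_j)$ for $x_j\in[c+b,d-b]$, and $q_j=0$ otherwise. Fix $\epsilon>0$. Since $\alpha>r$, (14) shows that $l_j-q_j\to0$ uniformly over the $x_j$ at distance at least $\epsilon$ from the edges. By (15), the remaining indices contribute $O(\epsilon^{2a-2r+1}+\epsilon)$ to $n^{-1}\sum(l_j-q_j)^2$. These bounds are uniform in $(u,v)$. Letting $\epsilon\to0$ gives
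$$|\hat\Gamma-\Gamma_m-2\Xi|_1=o_p(n^{-1/2}),\qquad\Xi=n^{-1}\sum_jq_j\varepsilon_j .$$

We have $n^{-1}\sum q_j^2\to\int q^2$ and $\max q_j^2=o(n)$. The limit is positive: otherwise $wf$ would be a polynomial of degree below $r$ that vanishes to order $a>r-1$ at $c$, contradicting $\theta>0$. Hence $\sqrt n\,\Xi$ is asymptotically $N(0,\sigma^2\int q^2)$.

By (9), the first order condition for $\hat t=\hat t_{k_n}$ reads
$$0=F_m'(\hat t)-(\hat\sigma^2-\sigma^2)R(K)W\hat t^{-2}+4r\kappa_r^2\hat t^{2r-1}\Xi+o_p(n^{-1/2}).$$
Expanding $F_m'$ about $t_m$ and using lemma 1, we get
$$\frac{\hat t-t_0}{t_0}=\frac1{2r+1}\Big\{\frac{\hat\sigma^2-\sigma^2}{\sigma^2}-\frac{2\Xi}\theta\Big\}+o_p(n^{-1/2}),$$
which is (4). ∎

### 5.4 Lower bounds

The errors are now normal, $m_0$ is a reference curve, and $f_0=m_0^{(r)}$. The random signs in construction (a) below are the classical device for quadratic functionals [2, 4].

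**LEMMA 3** *Let $\beta>r+1/4$ and $\eta,\epsilon>0$. Let $\ell=1$, or let $\ell=\log n$ and $e(\beta)<1/2$. For large $n$ there is a finite set of infinitely differentiable curves in $\mathcal U(\beta,\eta)$ such that each of them satisfies*
$$|t_0(m)-t_0(m_0)|\gtrsim\psi_n(\beta,\ell),$$
*and the uniform mixture $\bar P$ of their data distributions satisfies*
$$E_{m_0}(d\bar P/dP_{m_0})^2\le\exp(\epsilon\ell).$$
*If $\beta>2r+1/4$, the set is a single curve.*

*Proof* We take $m=m_0+\zeta$, where $\zeta$ contains a small constant factor $\varrho$. It suffices to arrange, besides the norm and likelihood bounds, that
$$\Gamma_m(u,v)-\Gamma_{m_0}(u,v)=s_n\{1+o(1)\}\ \text{ uniformly},\qquad|s_n|\gtrsim\psi_n(\beta,\ell). \tag{17}$$
Indeed, (9) then gives $|F_m'(t_{m_0})|\gtrsim|s_n|$, and lemma 1 gives the separation because $|s_n|\gtrsim n^{-1/2}$.

The left side of (17) is the sum of the cross term $\int wf_0^y(\zeta^{(r)})^z$, the same term with $y$ and $z$ interchanged, and the square term $\int w(\zeta^{(r)})^y(\zeta^{(r)})^z$. Take $g$ and $b$ from (3), and note that $h_*=o(g)$ and $h_*=o(b)$.

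In (a)–(c) below, $\|\zeta^{(j)}\|_\infty\lesssim\varrho\lambda^{\beta-j}$ for every $j$, with $\lambda=g$ or $\lambda=b$. Interpolation then gives $\|\zeta\|_{C^\beta}\lesssim\varrho$. Also $\|\zeta^{(r)}\|_\infty\to0$, so $m$ is admissible. For a single alternative, the second moment of the likelihood ratio is $\exp\{\sigma^{-2}\sum\zeta(x_i)^2\}$.

(a) *The first term of $\psi_n$ is the larger.* For large $n$ this forces $\beta\le2r+1/4$. Choose a nonzero $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$. Place a number of order $1/g$ of disjoint intervals $[z_k,z_k+g]$ in the middle third of $[c,d]$, and let
$$\zeta=\varrho g^\beta\sum_k\omega_k\phi\{(x-z_k)/g\},\qquad\omega_k=\pm1 .$$
Integration by parts and $\int\phi=0$ show that the cross terms are $O(g^{\beta+1})=o(g^{2\alpha})$. The square term is $\int w(\zeta^{(r)})^2+O(g^{2\alpha}h_*/g)$. Its main part has exact order $g^{2\alpha}$, which gives (17).

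Averaging over two independent sign vectors gives the second moment $\prod_k\cosh\iota_k$, with $0\le\iota_k\lesssim\varrho^2ng^{2\beta+1}$. Its logarithm is at most $\sum\iota_k^2/2\lesssim\varrho^4n^2g^{4\beta+1}=\varrho^4\ell$.

In the remaining cases the second term of $\psi_n$ is the larger. If $a\ge r-1/2$, this can happen for large $n$ only when $\ell=1$.

(b) *$a<r-1/2$.* Choose $\phi\in C_c^\infty(-1,1)$ with $I=\int_0^\infty u^a\phi^{(r)}(u)\,du\ne0$. This is possible because $u^a1_{\{u>0\}}$ is not a polynomial on $(-1,1)$. Let $\zeta=\varrho b^\beta\phi\{(x-c)/b\}$. Each cross term equals
$$\varrho b^{\alpha+a+1}\{(d-c)^af_0(c)I+o(1)\},$$
and the square term is $O(b^{2\alpha+a+1})$. Since $b^{\alpha+a+1}\asymp(\ell/n)^{1/2}V(b)$, (17) holds. Moreover $\sum\zeta(x_i)^2\lesssim\varrho^2nb^{2\beta+1}=\varrho^2\ell$.

(c) *$a=r-1/2$.* Choose $\phi\in C_c^\infty(1,2)$ with $I\ne0$, which is possible because $a$ is not an integer. With $J=\lfloor\log_2n/(4\beta+2)\rfloor$, let
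$$\zeta=\varrho(nJ)^{-1/2}\sum_{k=J+1}^{2J}2^{k/2}\phi\{2^k(x-c)\}.$$
The summands have disjoint supports, and $2^k\le1/b$. Each summand contributes $\varrho(nJ)^{-1/2}\{(d-c)^af_0(c)I+o(1)\}$ to each cross term, uniformly in $k$. The square term is $O\{b^\alpha(J/n)^{1/2}\}$. So (17) holds with $|s_n|\asymp(J/n)^{1/2}\asymp n^{-1/2}V(b)$. Moreover $\sum\zeta(x_i)^2\lesssim\varrho^2$.

(d) *$a>r-1/2$.* Let $\zeta=\varrho n^{-1/2}m_0$. Then (17) holds with $s_n=2\varrho n^{-1/2}\theta(m_0)$, and $\sum\zeta(x_i)^2\lesssim\varrho^2$.

In each case a sufficiently small $\varrho$ completes the proof. ∎

Let $2d_n$ be the lower bound on the separation in lemma 3, and let $\mathcal E=\{|\tilde t-t_0(m_0)|\ge d_n\}$. Outside $\mathcal E$, the error of $\tilde t$ is at least $d_n$ under every alternative.

*Proof of theorem 2(ii)* Take $\ell=1$ and $\epsilon=1/2$. The total variation distance between $\bar P$ and $P_{m_0}$ is at most $\frac12\{\exp(1/2)-1\}^{1/2}<1/2$. Hence $P_{m_0}(\mathcal E)+\bar P(\mathcal E^c)\ge1/2$, and one of the two probabilities is at least $1/4$. ∎

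*Proof of theorem 3(iii)* We use the constrained risk argument of Brown and Low [3]. Take $\ell=\log n$ and $\epsilon=e'-e(\beta)$. Since $d_n\gtrsim n^{-e(\beta)}$, Markov's inequality gives $P_{m_0}(\mathcal E)=O(n^{-2\epsilon})$. By the Cauchy–Schwarz inequality,
$$\bar P(\mathcal E)\le\{n^\epsilon P_{m_0}(\mathcal E)\}^{1/2}\to0 .$$
So under some alternative the error is at least $d_n$ with probability tending to one. ∎

*Proof of theorem 2(iii)* The admissible curves form an open subset of $C^\infty[0,1]$. Let $E_k$ be the set of admissible $m$ such that
$$P_m\{|\tilde t-t_0|\le kn^{-1/2}\}\ge0.9\qquad\text{for all }n\ge k .$$
Every curve at which $\tilde h$ is root $n$ consistent lies in some $E_k$. It therefore suffices to show that each $E_k$ is nowhere dense.

Suppose $E_k$ is dense in a nonempty open set of admissible curves. That set contains a reference curve $m_0$, and all smooth members of $\mathcal U(\beta,\eta)$ for some $\beta>2r+1/4$ and $\eta>0$. Lemma 3, with $\ell=1$ and $\epsilon=1/2$, gives a curve $m_1$ in this set whose data distribution is at total variation distance less than $1/2$ from that of $m_0$. Because $a\le r-1/2$, it also gives $\sqrt n\,|t_0(m_1)-t_0(m_0)|\to\infty$.

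Fix a large $n$, and replace $m_0$ and $m_1$ by sufficiently close members of $E_k$. The total variation distance stays below $1/2$. By lemma 1 and (9), the two values of $t_0$ change by $O(n^{-4/5})$, so they remain more than $2kn^{-1/2}$ apart. Two disjoint events then have probability at least $0.9$ under the respective distributions. This forces a total variation distance of at least $0.8$, a contradiction. ∎

## 6. CONCLUDING REMARKS

Trimming removes the boundary effect from the regression estimator, but it creates an edge effect in the selection of its bandwidth. With the sharply trimmed criterion, no choice of pilot gives the rate $n^{-1/2}$ at a generic smooth curve. The selector (2) attains the best rate that is available. If the weight may be chosen, the taper $a=r$ restores the root $n$ rate for $\beta\ge2r+1/4$.

Some questions remain open. The lower bounds are proved for normal errors, and they determine rates rather than constants. Theorem 1 assumes smoother kernels than [10], and it does not cover curves with $f(c)=f(d)=0$. At the single value $\beta=2r+1/4$ with $a\ge r-1/2$, the logarithmic factor in theorem 3(i) is not shown to be necessary. Smoothness $\beta\le r+1/4$, irregular designs and the finite sample choice of $\Omega$ have not been studied here.
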